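# Superefficiency Is Honest in Anytime-Valid Semi-Supervised Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates recorded only for labeled subjects do not lower the efficiency bound of semi-supervised inference. Ruan et al. (2026) nevertheless extract a variance reduction from them by testing where language model predictions are invariant. Any gain beyond the bound is superefficient, and superefficiency is usually regarded as incompatible with honest, that is uniformly valid, coverage. We prove that this conflict disappears for confidence sequences. Given any estimator, we construct a confidence sequence that is valid in finite samples under every distribution in the model. Wherever the estimator is asymptotically normal with variance $V$, the half-length is at most $\sqrt{2(V+o_P(1))\log\log n/n}$. No regularity or signal separation is needed. More generally, any anytime-valid procedure that relies on extra assumptions is matched, to first order, by one that does not. For the semi-supervised problem we determine the optimal squared half-length to first order:
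$$\frac2n\max\Big\{V_0\log\frac1\alpha,\ V_1\Big(\log\frac1\alpha+\log\log n\Big)\Big\}.$$
Here $V_0$ is the unrestricted efficiency bound, and $V_1$ is the bound of an oracle who knows which invariances hold. If the length bound must hold at all large times simultaneously, the optimal variance is $\max\{V_0/4,V_1\}$.

## 1. Introduction

### 1.1. Motivation and our contributions

Labeled biomedical records often contain measurements $U$ that unlabeled records lack. The LASS method of Ruan et al. (2026) queries a language model with and without $U$. It then searches for covariate regions where the two predictions have the same mean, and uses the richer prediction there. The aim is to profit from $U$ when such a *prediction invariance region* exists and to remain valid when it does not.

This aim meets a classical obstacle. Because $U$ is missing exactly when the label is, it does not enter the semiparametric efficiency bound $V_0$. An estimator whose variance falls below $V_0$ is superefficient, like Hodges' estimator. By the local asymptotic minimax theorem, its Wald interval undercovers at nearby distributions. The same objection applies to oracle properties in model selection and data fusion (Leeb & Pötscher, 2008).

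We show that the gain can be kept when coverage is required uniformly over time. A confidence sequence pays $\log(1/\alpha)$ for its confidence level and $\log\log n$ for repeated looks at the data. Only the first price has to be paid at variance $V_0$. The reason is that a distribution can mislead a method without being detected during only one short range of sample sizes. Before that range the method works. After it, replaying the method on blocks of the data exposes the failure. A fixed-sample interval covers the range itself.

Our contributions are as follows.

1. *Assumptions can be dropped at no first-order cost.* Theorem 4.2 and Corollary 4.3 turn any interval procedure into an honest one. Its first-order length is preserved at every distribution where it was valid. The set of these distributions is arbitrary and need not be known.

2. *Every asymptotic variance is honestly attainable.* Theorem 4.4 starts from pointwise central limit theorems alone. A single honest procedure matches the best of countably many estimators at every distribution.

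3. *The exact value of labeled-only covariates.* Theorem 4.5 gives lower bounds for all procedures. Theorem 4.6 matches them for the regression target of LASS, with any countable dictionary of possible invariances.

### 1.2. Related literature

*Semi-supervised inference.* Prediction-powered inference (Angelopoulos et al., 2023) and matched-covariate LASS build on the augmented estimators of Robins et al. (1994), whose best variance is $V_0$. Kilian et al. (2025) construct prediction-powered confidence sequences that use a prior on the prediction bias. The guarantee of Ruan et al. for labeled-only covariates is pointwise. It assumes a stable finite partition with well-separated violations.

*Honest inference with possibly biased information.* At a fixed sample size, honest intervals gain little from a restriction that might fail (Pratt, 1961; Armstrong & Kolesár, 2021; Chen et al., 2021). Lin et al. (2026) accordingly index their intervals by a bias bound. Our replay step is a form of subsampling (Politis & Romano, 1994), which is itself not uniformly valid (Andrews & Guggenberger, 2010). What we add is a way to confine its failure to one range of sample sizes.

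*Confidence sequences.* Sequences of iterated-logarithm length go back to Darling and Robbins (1967). See Howard et al. (2021) and, for a recent construction with the sharp constant for means, Ramdas and Martinez-Taboada (2026). The iterated logarithm cannot be removed in general (Farrell, 1964; Duchi & Haque, 2024). Asymptotic confidence sequences (Waudby-Smith et al., 2024) cover semiparametric estimators, but their validity is asymptotic and relies on the estimator's expansion being correct. We know of no earlier result giving honest coverage at the variance of an arbitrary, possibly superefficient, estimator.

## 2. Problem setup

### 2.1. Statistical setup with notations

We observe i.i.d. data $O_1,O_2,\dots$ from a law $P$ in a model $\mathcal P$, with a real target $\theta(P)$. Any randomization is treated as part of the observations. For $n\ge4$ put
$$\ell_n=\log\log n,\qquad r_n=\sqrt{2\ell_n/n}.$$

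Let $D=(D_n)$ be a sequence of intervals, with $D_n$ computed from $O_1,\dots,O_n$. It has *level $a$ at $P$* if $P\{\theta(P)\notin D_n\text{ for some }n\}\le a$. A *procedure* is a family $C=(C^\alpha)_{0<\alpha\le1/4}$ of such sequences. It is *valid at $P$* if every $C^\alpha$ has level $\alpha$ at $P$, and *honest* if it is valid at every $P\in\mathcal P$.

We measure length by two effective variances.

- For $\kappa\ge0$, $\nu_\kappa(C,P)$ is the infimum of those $v$ such that $P\{|C_n^{\alpha_n}|\le2\sqrt v\,r_n\}\to1$ whenever $\log(1/\alpha_n)/\ell_n\to\kappa$. Fixed levels fall under $\kappa=0$.
- $\nu_{\rm as}(C,P)$ is the infimum of those $v$ such that, for each fixed $\alpha$, almost surely $|C_n^\alpha|\le2\sqrt v\,r_n$ for all large $n$.

**The semi-supervised model.** Here $O=(S,X,Z,SU,SY)$, and $n$ counts all subjects. The labeling indicator $S$ is independent of $(X,Z,U,Y)$ and has known mean $\pi>0$. We take $\|X\|\le1$ in $\mathbb R^p$ and $Y\in[0,1]$, while $Z$ and $U$ lie in arbitrary standard Borel spaces. Fix a twice continuously differentiable link $g$ and a compact set $\mathcal B\subset\mathbb R^p$. The model contains every law for which
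$$E[X\{Y-g(X^\top b)\}]=0$$
has a unique root $\beta$ in $\mathcal B$, this root is interior, and $A=E[g'(X^\top\beta)XX^\top]$ is nonsingular. The target is $\theta=\beta_1$.

Let $\lambda$ be the first column of $A^{-1}$, and define
$$\varphi_P=\lambda^\top X\{Y-g(X^\top\beta)\},\qquad \Gamma f=E[f\mid X,Z]+\frac S\pi\big(f-E[f\mid X,Z]\big).$$
The unrestricted efficiency bound is $V_0(P)=E(\Gamma\varphi_P)^2$.

Fix a countable dictionary of bounded functions $c_k(X,Z,U,Y)$. Each represents a possible restriction $Ec_k=0$. For prediction invariance, take
$$c_k=1\{X\in\mathcal A_k\}(Y^*_{xzu}-Y^*_{xz}),$$
where $Y^*_{xzu}$ and $Y^*_{xz}$ are the two language model predictions and $\mathcal A_k$ runs through all finite unions of rational boxes. The oracle variance is
$$V_1(P)=\min_{c\in\mathcal C(P)}E\{\Gamma(\varphi_P-c)\}^2,$$
where $\mathcal C(P)$ is the closed span in $L_2(P)$ of those $c_k$ with $E_Pc_k=0$. Write $\varphi_P^*$ for the minimizing residual $\varphi_P-c$.

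The gain can be large. Suppose the target is $EY$, the richer prediction equals $Y$, and $Y^*_{xz}=E[Y\mid X,Z]$. Then the entire term $\pi^{-1}E\operatorname{Var}(Y\mid X,Z)$ is removed from $V_0$.

### 2.2. A concrete example: One Gaussian invariance

Let $G_i\sim N(\theta-\delta,V_1)$ and $H_i\sim N(\delta,\tau^2)$ be independent, with $\tau^2=V_0-V_1$. Invariance means $\delta=0$. Following Pratt (1961), we test each value of $\delta$ against the alternative $0$. Ville's inequality for the likelihood ratio shows that, with probability at least $1-\alpha/2$,
$$|\bar H_n-\delta|\le\sqrt{\bar H_n^2+2\tau^2\log(2/\alpha)/n}\quad\text{for all }n.$$
Adding a sharp level-$\alpha/2$ confidence sequence for $\theta-\delta$ gives one for $\theta$ that is valid for every $\delta$. When $\delta=0$, its half-length is $\sqrt{V_1}\,r_n+o_P(r_n)$.

This calculation relies on a single bias parameter that does not change with $n$. An estimator involving learned regions, pretests or fitted calibrations has no such parameter. The next section removes the need for one.

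## 3. Method

### 3.1. Auditing an arbitrary interval sequence

We use fixed-sample *safe intervals* $I_n(x)$, which miss the target with probability at most $e^{-x}$ under every law in the model.

For $s\ge2$, call $\{n:2^s\le n<2^{s+1}\}$ *epoch $s$*, and put
$$d_s=\lceil(\log s)^2\rceil,\qquad h_s=2^{s-d_s}.$$
The *grid times* of epoch $s$ are $\lceil2^s(1+i/d_s)\rceil$ for $0\le i<d_s$. Let $t(n)$ be the last grid time not exceeding $n$, so that $t(n)/n\to1$. Write $D_m^+$ for $D_m$ extended by $m^{-1/2}$ on each side. Both algorithms below report $\mathbb R$ for $n<4$.

**Algorithm 1.** AUDIT$(D,a,\gamma)$, with $a,\gamma\in(0,1)$, at a time $n$ in epoch $s$

1. **Reference.** Put $x_s=\log(s^2/\gamma)$ and $R_s=I_{2^s}(x_s)$.
2. **Replay.** Split the first $2^s$ observations into $2^{d_s}$ blocks of length $h_s$, and run $D$ afresh on each. Mark a block if its run has $R_s\not\subset D_m^+$ for some $m\le h_s$.
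3. **Decision.** The epoch is *eligible* if $2\gamma^2\,2^{d_s}\ge x_s$. It *passes* if it is eligible and the fraction of marked blocks is at most $a+\gamma$.
4. **Report.** Put $y_s=\log\{(d_s+1)^3/\gamma\}$. If the epoch passes, report the convex hull of $D_n^+\cup I_{t(n)}(y_s)$. Otherwise report $\mathbb R$.

Note that $y_s=\log(1/\gamma)+O(\log\log\log n)$. The safe interval in Step 4 therefore carries no $\log\log n$ term.

### 3.2. From estimators to honest confidence sequences

A central limit theorem gives no rate for tail probabilities, so we first stabilize each estimator $T=(T_m)$. We use Huber aggregation of block estimates, as in Minsker (2019).

For an integer $K\ge1$, let $\chi_K$ clip its argument to $[-K,K]$. Evaluate $T_m$ on $q=\lceil K^4\ell_n\rceil$ disjoint blocks of length $m=\lfloor n/q\rfloor$, obtaining $T^{(1)},\dots,T^{(q)}$. Let $\bar T_n^K$ be the smallest root $z$ of
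$$\sum_{i=1}^q\chi_K\big(\sqrt m\,(T^{(i)}-z)\big)=0,\tag{1}$$
with $\bar T_n^K=0$ if $m=0$.

**Algorithm 2.** HONEST SEQUENCE FROM A COUNTABLE LIST OF ESTIMATORS

1. **Baseline.** In epoch $s$, form $I_{t(n)}(z_s)$ with $z_s=\log(6sd_s^2/\alpha)$.
2. **Candidates.** Enumerate by $j\ge1$ all triples $(T,K,w)$ with $T$ in the list, $K\in\mathbb N$ and $w>0$ rational. For $i\ge1$, let $D_n^{j,i}=\bar T^K_{t(n)}\pm w\,r_{t(n)}$ in epochs $s\ge2^i$, and let $D_n^{j,i}=\mathbb R$ earlier.
3. **Audits.** Apply Algorithm 1 to $D^{j,i}$ with $a=\gamma=\alpha/\{12j(j+1)i(i+1)\}$.
4. **Report.** Let $C_n^\alpha$ be the intersection of the baseline and all audited intervals.

Only finitely many candidates are eligible in any epoch, and only these need to be computed.

## 4. Theoretical investigation

Theorems 4.2–4.5 concern general models. Theorem 4.6 returns to the semi-supervised model, where the following assumption holds automatically.

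**Assumption 4.1. (Safe intervals)**

1. **Coverage.** $Q\{\theta(Q)\notin I_n(x)\}\le e^{-x}$ for all $Q\in\mathcal P$, $n\ge4$ and $x>0$.
2. **Length.** There is an estimator $\hat\theta_n$ such that, at each $P\in\mathcal P$, $\hat\theta_n=\theta(P)+O_P(n^{-1/2})$. For some $V_0(P)<\infty$ and every constant $c$, almost surely,
$$I_n(x)\subset\hat\theta_n\pm\big\{\sqrt{2V_0(P)x/n}+o(r_n)\big\}\quad\text{uniformly in }x\le c\,\ell_n.$$

**Theorem 4.2** (Validity and success of the audit). *Let Assumption 4.1.1 hold, and let $D$ be any interval sequence.*

1. *The output of Algorithm 1 has level $a+5\gamma$ at every $Q\in\mathcal P$.*
2. *If $D$ has level $a$ at $P$, then for every eligible epoch $s$,*
$$P\{\text{epoch $s$ does not pass and }|R_s|\le h_s^{-1/2}\}\le2\gamma/s^2.$$
*If Assumption 4.1.2 also holds, then $P$-almost surely all large epochs pass.*

**Corollary 4.3** (Assumptions can be dropped). *Let Assumption 4.1 hold, and let $D^1,D^2,\dots$ be arbitrary procedures. There is an honest procedure $C$ such that, for all $P\in\mathcal P$,*
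$$\nu_0(C,P)\le\inf\{\nu_0(D^j,P):D^j\text{ is valid at }P\}.$$

Consider any submodel $\mathcal M\subset\mathcal P$ and any function $v$ on $\mathcal M$. By the corollary, $\nu_0\le v$ on $\mathcal M$ is achievable by assuming $\mathcal M$ if and only if it is achievable honestly. The submodel need not be closed, convex or finite-dimensional.

**Theorem 4.4** (Every asymptotic variance is honestly attainable). *Let Assumption 4.1 hold, and fix a countable list of estimators. Let $V(P)$ be the infimum of $V_0(P)$ and of all $v\ge0$ such that $\sqrt n\{T_n-\theta(P)\}\xrightarrow{d}N(0,v)$ under $P$ for some $T$ in the list. Then the procedure $C$ of Algorithm 2 is honest, and for all $P\in\mathcal P$ and $\kappa\ge0$,*
$$\nu_\kappa(C,P)\le\max\{\kappa V_0(P),(1+\kappa)V(P)\},\qquad \nu_{\rm as}(C,P)\le\max\{V_0(P)/4,V(P)\}.$$

The list may contain LASS with every prompt, language model and tree depth. Its variance is then attained wherever its central limit theorem holds, and coverage is unaffected wherever that theorem fails.

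For the lower bounds, a *path* is a family $P_u=(1+uf)P\in\mathcal P$, $|u|<u_0$, of laws of $O$. We require $E_Pf=0$, $|u_0f|\le1/2$, and that $u\mapsto\theta(P_u)$ has a continuous nonzero derivative. The Cramér–Rao bound of the path is
$$W(u)=\Big\{\frac{d}{du}\theta(P_u)\Big\}^2\Big/E_P\frac{f^2}{1+uf}.$$

**Theorem 4.5** (Lower bounds). *Let a procedure $C$ be valid at every law on a path, and fix $\kappa\ge0$.*

1. *For every $u$, $\ \nu_\kappa(C,P_u)\ge\kappa W(u)$ and $\nu_{\rm as}(C,P_u)\ge W(u)/4$.*
2. *For almost every $u$, $\ \nu_\kappa(C,P_u)\ge(1+\kappa)W(u)$ and $\nu_{\rm as}(C,P_u)\ge W(u)$.*

Part 2 is an analogue of the theorem of Le Cam (1953) that superefficiency is confined to null sets. We apply it along a path that preserves the invariances, and we apply part 1 along an unrestricted path.

In the semi-supervised model, let $\mathcal N_\epsilon(P)$ consist of those $Q\in\mathcal P$ with $|dQ/dP-1|\le\epsilon$ that satisfy every dictionary restriction true at $P$.

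**Theorem 4.6** (The exact value of labeled-only covariates). *In the semi-supervised model there is an honest procedure $C^\star$ such that, for all $P$ and $\kappa\ge0$,*
$$\nu_\kappa(C^\star,P)\le\max\{\kappa V_0(P),(1+\kappa)V_1(P)\},\qquad\nu_{\rm as}(C^\star,P)\le\max\{V_0(P)/4,V_1(P)\}.\tag{2}$$
*Suppose that $\varphi_P^*$ is bounded, as it is when finitely many restrictions hold at $P$. Then*
$$\min_{C\text{ honest}}\ \lim_{\epsilon\downarrow0}\ \sup_{Q\in\mathcal N_\epsilon(P)}\nu_\kappa(C,Q)=\max\{\kappa V_0(P),(1+\kappa)V_1(P)\}.$$
*With $\nu_{\rm as}$ in place of $\nu_\kappa$, the value is $\max\{V_0(P)/4,V_1(P)\}$. The procedure $C^\star$ attains all these minima.*

At a fixed confidence level, the entire oracle gain is therefore available with honest coverage. It is available at all large times simultaneously exactly when $V_0\le4V_1$.

When $\kappa>0$ and $\kappa V_0\ge(1+\kappa)V_1$, the optimal half-length is $\sqrt{2V_0\log(1/\alpha)/n}$ to first order. Honest intervals for a single sample size cannot do better, because the proof of $\nu_\kappa\ge\kappa W$ uses coverage at one time only. In this regime, labeled-only covariates remove the whole first-order cost of continuous monitoring.

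## 5. Discussion

Prediction invariance cannot justify a fixed-sample Wald interval with variance below $V_0$. It does justify a shorter confidence sequence, by exactly the amount in Theorem 4.6. Theorem 4.4 extends the achievability statement to any estimator with an oracle property.

The coverage guarantees hold in finite samples, but the length statements are first order in $\log\log n$ and converge slowly. We have not tuned the algorithms or run experiments, and we make no claim about gains at practical sample sizes. The audit relies on i.i.d. sampling. Its extension to drifting or adaptively collected data is open.

## A. Proof of Theorem 4.2 and Corollary 4.3

### A.1. Validity

Fix $Q$ and write $\theta=\theta(Q)$. Let $M$ be the least integer such that
$$Q\{\theta\notin D_m^+\text{ for some }m\le M\}>a+2\gamma,$$
with $M=\infty$ if there is none. This number depends on $Q$ but is not random. Call epoch $s$ *critical* if $h_s<M<2^{s+1}$. We bound the probabilities of four events.

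**(i)** $\theta\notin D_m^+$ for some $m<M$. By the definition of $M$, this has probability at most $a+2\gamma$.

**(ii)** $\theta\notin R_s$ for some $s$. This has probability at most $\sum_{s\ge2}\gamma/s^2\le\gamma$.

**(iii)** In some eligible epoch with $h_s\ge M$, at most a fraction $a+\gamma$ of the blocks have $\theta\notin D_m^+$ for some $m\le h_s$. In such an epoch the blocks are independent, and each has this property with probability above $a+2\gamma$. Hoeffding's inequality and eligibility give the bound $\exp(-2\gamma^22^{d_s})\le\gamma/s^2$. The total is at most $\gamma$.

**(iv)** $\theta\notin I_t(y_s)$ at some grid time $t$ of a critical epoch $s$. If there are critical epochs, let $s_1$ be the first. Every critical $s$ satisfies $s-d_s<\log_2M<s_1+1$, so $d_s\ge s-s_1$. The probability is therefore at most
$$\sum_{s\text{ critical}}\frac{\gamma d_s}{(d_s+1)^3}\le\sum_{s\text{ critical}}\frac{\gamma}{(d_s+1)(d_s+2)}\le\sum_{i\ge0}\frac\gamma{(i+1)(i+2)}=\gamma.$$

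Suppose that none of these events occurs, and take $n$ in epoch $s$.

- If $n<M$, the output contains $D_n^+$, which contains $\theta$.
- If $h_s<M\le n$, the epoch is critical. The output contains $I_{t(n)}(y_s)$, which contains $\theta$.
- If $M\le h_s$, every block whose padded run misses $\theta$ is marked, because $\theta\in R_s$. So the epoch does not pass, and the output is $\mathbb R$.

The target is thus covered at all times with probability at least $1-a-5\gamma$. $\square$

### A.2. Success of the audit

Let $D$ have level $a$ at $P$. Suppose that $\theta(P)\in R_s$ and $|R_s|\le h_s^{-1/2}$. On any block, $\theta(P)\in D_m$ then implies $R_s\subset D_m^+$ for $m\le h_s$. So a block can be marked only if its unpadded run misses $\theta(P)$.

These misses are independent across blocks and have probability at most $a$. By Hoeffding's inequality, in an eligible epoch their fraction exceeds $a+\gamma$ with probability at most $\gamma/s^2$. Adding $P\{\theta(P)\notin R_s\}\le\gamma/s^2$ proves the bound.

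Now let Assumption 4.1.2 hold, and allow $\gamma$ to vary with $s$ subject to $\log(1/\gamma)=O(\log s)$. Then $x_s=O(\log s)$, while $2^{d_s}$ exceeds every fixed power of $s$ for large $s$. Hence all large epochs are eligible, and almost surely
$$|R_s|=O\big(\sqrt{2^{-s}\log s}\big)=o(h_s^{-1/2}).$$
For fixed $\gamma$, the Borel–Cantelli lemma shows that all large epochs pass. For varying $\gamma$, $a$ and $D$, the same bound shows that epoch $s$ passes with probability tending to one, provided that $D$ has level $a$ at $P$. $\square$

### A.3. Proof of Corollary 4.3

For $j,i\ge1$, audit the level-$a$ member of $D^j$ with $a=\gamma=\alpha/\{6j(j+1)i(i+1)\}$. Let $C^\alpha$ be the intersection of the outputs. The levels $6a$ sum to $\alpha$, so $C$ is honest.

Let $D^j$ be valid at $P$, and take $v>\nu_0(D^j,P)$. Fix $i$, and let $\log(1/\alpha_n)=o(\ell_n)$. By Section A.2, audit $(j,i)$ passes with probability tending to one. Since $y_s=o(\ell_n)$, its safe interval lies within $o_P(r_n)$ of $\theta(P)$.

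The candidate interval contains $\theta(P)$ with probability at least $1-i^{-2}$. On that event, padding it and taking the convex hull adds only $o_P(r_n)$ to its length. Hence
$$\liminf_nP\{|C_n^{\alpha_n}|\le2\sqrt v\,r_n\}\ge1-i^{-2}.$$
Letting $i\to\infty$ completes the proof. $\square$

## B. Proof of Theorem 4.4

### B.1. The stabilized estimator

**Lemma B.1.** *Suppose that $\sqrt n(T_n-\theta)\xrightarrow{d}N(0,v)$ under $P$. For all $K\ge1$ and $w>0$ there is $\rho_K(w)>0$ such that*
$$P\{|\bar T_n^K-\theta|>wr_n\}\le(\log n)^{-\rho_K(w)+o(1)}.$$
*As $K\to\infty$, $\rho_K(w)\to w^2/v$, read as $\infty$ if $v=0$. In particular, $\bar T_n^K-\theta=o_P(r_n)$ for every $K$.*

*Proof.* The left side of (1) is nonincreasing in $z$. So $\bar T_n^K>\theta+wr_n$ implies $\sum_{i\le q}\xi_i\ge0$, where
$$\xi_i=\chi_K\big(\sqrt m\,(T^{(i)}-\theta)-\sqrt m\,wr_n\big).$$
Here $m\to\infty$ and $\sqrt m\,wr_n\to\delta:=\sqrt2\,w/K^2$. Let $G\sim N(0,v)$. Because $\chi_K$ is bounded, odd and 1-Lipschitz,
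$$E\xi_i\to-\mu,\qquad\mu:=\int_0^\delta\Pr\{|G-y|<K\}\,dy>0,\qquad\limsup_n\operatorname{Var}\xi_i\le v.$$
The $\xi_i$ are i.i.d., $|\xi_i-E\xi_i|\le2K$, and $q\sim K^4\ell_n$. Bernstein's inequality gives the stated bound for the upper tail, with
$$\rho_K(w)=\frac{K^4\mu^2}{2v+4K\mu/3}.$$
The lower tail is symmetric. As $K\to\infty$ we have $\mu/\delta\to1$, so $K^4\mu^2\to2w^2$ and $K\mu\to0$. $\square$

### B.2. Honesty and typical length

The baseline has level at most $\sum_sd_se^{-z_s}=(\alpha/6)\sum_{s\ge2}1/(sd_s)\le\alpha/2$. By Theorem 4.2, the levels of the audited candidates sum to $\alpha/2$. So $C$ is honest.

Let $\log(1/\alpha_n)/\ell_n\to\kappa$, and let $s$ be the epoch of $n$, so that $\ell_n=\log s+O(1)$. Then $z_s=(1+\kappa+o(1))\ell_n$. The baseline alone therefore gives $\nu_\kappa\le(1+\kappa)V_0$ and $\nu_{\rm as}\le V_0$. It remains to prove both bounds with $V$ replaced by the asymptotic variance $v$ of an estimator $T$ in the list.

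Choose a rational $w>\sqrt{(1+\kappa)v}$. Then choose $K$ and $\rho$ with $1+\kappa<\rho<\rho_K(w)$, and let $j$ be the index of $(T,K,w)$. Lemma B.1 and a union bound over grid times show that, as $i\to\infty$, the candidate $D^{j,i}$ has level at $P$ at most
$$\sum_{s'\ge2^i}d_{s'}(s')^{-\rho_K(w)+o(1)}=O\big(2^{-i(\rho-1)}\big).\tag{3}$$

At time $n$, take $i=\lfloor\log_2s\rfloor$. Then (3) is $O(s^{1-\rho})$, whereas $a=\gamma=s^{-\kappa+o(1)}$. So for large $n$ this candidate has level $a$ at $P$. By Section A.2, its audit passes with probability tending to one.

Moreover, $y_s=(\kappa+o(1))\ell_n$, and both $\bar T^K_{t(n)}$ and $\hat\theta_{t(n)}$ equal $\theta+o_P(r_n)$. With probability tending to one, therefore,
$$C_n^{\alpha_n}\subset\theta\pm\big\{\max(w,\sqrt{\kappa V_0})+o_P(1)\big\}r_n.$$
Letting $w\downarrow\sqrt{(1+\kappa)v}$ proves the bound on $\nu_\kappa$.

### B.3. Length at all large times

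Fix $\alpha$, and make the choices above with $\kappa=0$. By (3), some fixed $i$ gives a candidate $D=D^{j,i}$ of level $a$ at $P$. Almost surely its audit passes in all large epochs.

Write $t=t(n)$. Almost surely there is a sequence $\epsilon_n=o(r_n)$ such that
$$I_t(y_s)\subset\hat\theta_t\pm\epsilon_n,\qquad I_t(z_s)\subset\hat\theta_t\pm(\sqrt{V_0}\,r_n+\epsilon_n).$$
If $\hat\theta_t\in D_n^+$, the audited interval has length at most $2wr_n+o(r_n)$. Otherwise $D_n^+$ lies on one side of $\hat\theta_t$, and the audited interval extends at most $\epsilon_n$ to the other side. Its intersection with the baseline then has length at most $\sqrt{V_0}\,r_n+2\epsilon_n$.

Thus $\nu_{\rm as}\le\max\{w^2,V_0/4\}$. Let $w\downarrow\sqrt v$. $\square$

## C. Proof of Theorem 4.5

### C.1. Alternatives at many scales

Index the path by the value $z$ of the target, and write $P^z$ and $W(z)$ accordingly. The likelihood ratio of one observation is
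$$dP_{u'}/dP_u=1+(u'-u)f/(1+uf).$$
Since $f$ is bounded, a Taylor expansion shows that, under $P^{z'}$, its logarithm has mean $(1+o(1))(z'-z)^2/\{2W(z)\}$ and variance $O((z'-z)^2)$. These estimates are locally uniform as $z'-z\to0$. Chebyshev's inequality gives the following fact.

**(F)** Let $z_n,z_n'\to z$ with $|z_n'-z_n|=|w|r_n$, and let $b>w^2/W(z)$. The likelihood ratio of $P^{z_n'}$ to $P^{z_n}$, based on at most $n$ observations, is at most $e^{b\ell_n}$ with $P^{z_n'}$-probability tending to one.

The next lemma uses the truncated second moment method of sparse detection (Ingster, 1997), with time scales in place of coordinates.

**Lemma C.1.** *Fix $z$, $w\in\mathbb R$ and $b>w^2/W(z)$, and put $z(s)=z+wr_{2^s}$. For $J<s\le2J$, let $E_s$ be any event determined by the first $2^s$ observations. Let $p=P^z(\bigcup_sE_s)$. As $J\to\infty$, uniformly over these events,*
$$\frac1J\sum_{J<s\le2J}P^{z(s)}(E_s)\le p+\sqrt{p\,J^{b-1}}+o(1).$$

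*Proof.* Take $b'\in(w^2/W(z),b)$ and $k=\lceil\log J\rceil$, and put $E=\bigcup_sE_s$. Let $L_s$ be the likelihood ratio of $P^{z(s)}$ to $P^z$ for the observations with indices in $(2^{s-k},2^s]$. Put $\tilde L_s=L_s1\{L_s\le(2J)^{b'}\}$.

For the first $2^{s-k}$ observations, the Kullback–Leibler divergence between the two laws is $O(2^{-k}\log J)=o(1)$. Pinsker's inequality and (F) give, uniformly in $s$,
$$P^{z(s)}(E_s)\le E^z[L_s1_{E_s}]+o(1)\le E^z[\tilde L_s1_E]+o(1).$$

Let $\bar L$ be the average of $\tilde L_s$ over one residue class of $s$ modulo $k$. The corresponding index sets are disjoint, so these variables are independent under $P^z$. Each has mean at most $1$ and second moment at most $(2J)^{b'}$. For large $J$,
$$\operatorname{Var}^z\bar L\le(2J)^{b'}/\lfloor J/k\rfloor\le J^{b-1}.$$
By the Cauchy–Schwarz inequality, $E^z[\bar L1_E]\le p+\sqrt{pJ^{b-1}}$. Averaging over the residue classes, weighted by their sizes, proves the lemma. $\square$

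### C.2. Bounds at every point

Let $0<w^2<\kappa W(z)$, and take $b\in(w^2/W(z),\kappa)$. For either sign, (F) and validity at $P^{z\pm wr_n}$ give
$$P^z\{z\pm wr_n\notin C_n^{\alpha_n}\}\le e^{b\ell_n}\alpha_n+o(1)\to0.$$
The interval thus contains both points with probability tending to one. Hence $\nu_\kappa\ge\kappa W(z)$.

Next let $0<w<\sqrt{W(z)}$. Apply Lemma C.1 with $b<1$ and $E_s=\{z(s)\in C_{2^s}^{1/4}\}$. Validity gives $P^{z(s)}(E_s)\ge3/4$, so $p\ge3/4-o(1)$. It follows that infinitely many $E_s$ occur with $P^z$-probability at least $3/4$.

With probability at least $1/2$, this happens and $z$ is also covered at all times. On that event $\limsup_n|C_n^{1/4}|/r_n\ge w$. Hence $\nu_{\rm as}\ge W(z)/4$.

### C.3. Bounds at almost every point

For $J=1,2,4,\dots$ and $2^J<n\le2^{2J}$, put $\alpha_n=\min\{1/4,J^{-\kappa}\}$ and $C_n=C_n^{\alpha_n}$. Then $\log(1/\alpha_n)/\ell_n\to\kappa$.

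Suppose that the bound on $\nu_\kappa$ fails on a non-null set. Then there are a rational $w>0$ and a compact set $\mathcal Z$ of positive Lebesgue measure such that every $z\in\mathcal Z$ satisfies
$$w^2<(1+\kappa)W(z),\qquad P^z\{|C_n|<2wr_n\}\to1.$$
An interval of length below $2wr_n$ omits at least one of the points $z\pm wr_n$. We integrate over $\mathcal Z$, change variables, and use the continuity of translation in $L_1$ to obtain
$$|\mathcal Z|-o(1)\le\sum_\pm\int_{\mathcal Z}P^z\{z\mp wr_n\notin C_n\}\,dz=\sum_\pm\int_{\mathcal Z}P^{z\pm wr_n}\{z\notin C_n\}\,dz+o(1).$$

Average this over $n=2^s$ with $J<s\le2J$. For each $z$ and each sign, apply Lemma C.1 with $E_s=\{z\notin C_{2^s}\}$ and some $b<1+\kappa$. The level is constant over this range of times, so validity gives $p\le\min\{1/4,J^{-\kappa}\}$. Hence $pJ^{b-1}\to0$, and each averaged integrand has limit superior at most $1/4$. The reverse Fatou lemma yields $|\mathcal Z|\le|\mathcal Z|/2$, a contradiction.

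For $\kappa=0$, the argument uses only the fixed level $1/4$. An almost sure length bound implies the same bound in probability, so it also proves the claim for $\nu_{\rm as}$. $\square$

## D. Proof of Theorem 4.6

### D.1. Safe intervals

Put $k=\lfloor\sqrt n\rfloor$ and $n'=n-k$. From the labeled subjects among the first $k$, fit a $[0,1]$-valued estimate $\hat m_n$ of $E[Y\mid X,Z]$ whose $L_2(P)$ error tends to zero almost surely for every $P$. For bounded responses, partitioning estimates have this property (Györfi et al., 2002, Chapter 23). We apply them after a Borel embedding of $(X,Z)$ in $[0,1]$.

For $k<i\le n$ and $b\in\mathcal B$, put
$$\psi_i(b)=X_i\Big\{\hat m_n(X_i,Z_i)+\frac{S_i}\pi\big(Y_i-\hat m_n(X_i,Z_i)\big)-g(X_i^\top b)\Big\}.$$
These vectors have norm at most a known constant $\Lambda$. Let $\bar\psi(b)$ and $\hat\Sigma(b)$ be their sample mean and covariance.

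Let $\Xi_n$ be a $\min\{1,1/\ell_n\}$-net of the unit sphere with $O(\ell_n^p)$ points, and put $x'=x+\log(4|\Xi_n|)$. *Accept* $b$ if
$$|\xi^\top\bar\psi(b)|\le\sqrt{\frac{2x'\,\xi^\top\hat\Sigma(b)\xi}{n'}}+\frac{14\Lambda x'}{3(n'-1)}\quad\text{for all }\xi\in\Xi_n.\tag{4}$$
Let $I_n(x)$ be the convex hull of the first coordinates of the accepted points.

**Coverage.** Given the first $k$ subjects, the $\psi_i(\beta)$ are i.i.d. with mean zero. We use the empirical Bernstein inequality (Maurer & Pontil, 2009, Theorem 4). For $n'$ i.i.d. centered variables in $[-\Lambda,\Lambda]$ with sample variance $\hat\sigma^2$, it states that the absolute sample mean exceeds $\sqrt{2x'\hat\sigma^2/n'}+14\Lambda x'/\{3(n'-1)\}$ with probability at most $4e^{-x'}$. A union bound over $\Xi_n$ proves Assumption 4.1.1.

**Length.** Put $\epsilon_n=\sqrt{\log n/n}$. Hoeffding's inequality, applied conditionally, and the Borel–Cantelli lemma give, almost surely,
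$$\bar\psi(\beta)=O(\epsilon_n),\qquad\nabla\bar\psi(\beta)=-A+O(\epsilon_n),\qquad\lambda^\top\hat\Sigma(\beta)\lambda\to V_0.$$
The last limit also uses the consistency of $\hat m_n$. The difference $\bar\psi(b)-\bar\psi(\beta)$ does not involve $\hat m_n$, and it converges uniformly on $\mathcal B$ to the population moment function. The second derivatives of $\bar\psi$ are bounded, and $\hat\Sigma$ is Lipschitz in $b$, uniformly in $n$.

For $x\le c\,\ell_n$, every accepted $b$ has $\|\bar\psi(b)\|=O(r_n)$ by (4). Uniqueness of the root and compactness of $\mathcal B$ force $b\to\beta$, uniformly over accepted points. Since $A$ is nonsingular, Taylor's theorem gives $\|b-\beta\|=O(\epsilon_n)$ and
$$b_1=\theta+\lambda^\top\bar\psi(\beta)-\lambda^\top\bar\psi(b)+O(\epsilon_n^2).\tag{5}$$

Let $\hat\beta_n$ minimize $\|\bar\psi\|$ over $\mathcal B$, and let $\hat\theta_n$ be its first coordinate. The same reasoning shows that $\hat\beta_n$ is consistent and satisfies (5). For large $n$ it is interior and has a nonsingular Jacobian, so $\bar\psi(\hat\beta_n)=0$. Thus
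$$\hat\theta_n=\theta+\lambda^\top\bar\psi(\beta)+O(\epsilon_n^2)=\theta+O_P(n^{-1/2}).\tag{6}$$
Finally, apply (4) at the net point nearest to $\lambda/\|\lambda\|$. Since $x'-x=o(\ell_n)$, we get $|\lambda^\top\bar\psi(b)|\le\sqrt{2V_0x/n}+o(r_n)$ for every accepted $b$. Together with (5) and (6), this proves Assumption 4.1.2.

### D.2. Upper bounds

Replacing $\hat m_n$ by its limit changes $\bar\psi(\beta)$ by a conditionally centered average with conditional variance $o(1/n)$. By (6), $\hat\theta_n$ is therefore asymptotically linear with influence function $\Gamma\varphi_P$.

Let $c$ be a finite rational combination of dictionary elements. Estimate $E[c\mid X,Z]$ by $\hat c_n$ as in Section D.1. Let $\hat\mu_n(c)$ be the average of $\hat c_n+S(c-\hat c_n)/\pi$ over subjects $k<i\le n$, and define
$$T_n^c=\hat\theta_n-\hat\mu_n(c).$$
If $E_Pc=0$, the same argument shows that $T_n^c$ is asymptotically normal about $\theta(P)$, with variance $E\{\Gamma(\varphi_P-c)\}^2$.

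These estimators form a countable list. Rational combinations of the true restrictions are dense in $\mathcal C(P)$, so $V(P)\le V_1(P)$. Let $C^\star$ be Algorithm 2 applied to this list. Theorem 4.4 gives honesty and (2).

As $\epsilon\to0$, the quantities $\beta$ and $A$ and the conditional expectations of bounded functions converge uniformly over $Q\in\mathcal N_\epsilon(P)$. Hence $V_0(Q)\to V_0(P)$. Every finite combination $c$ of restrictions true at $P$ remains available at $Q$, and its variance converges likewise. So $\limsup V_1(Q)\le V_1(P)$. This bounds the local suprema for $C^\star$ by the stated values.

### D.3. Lower bounds

Suppose that $V_1(P)>0$ and that $\varphi^*=\varphi_P^*$ is bounded. Multiply the law of $(X,Z,U,Y)$ by $1+uh$, where
$$h=E[\varphi^*\mid X,Z]+\pi^{-1}\big(\varphi^*-E[\varphi^*\mid X,Z]\big).$$
The function $h$ is bounded and centered. The law of $O$ is multiplied by $1+u\,\Gamma\varphi^*$. For small $u$, these laws belong to $\mathcal P$ by compactness of $\mathcal B$ and the implicit function theorem.

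Every square-integrable $f$ satisfies $E[fh]=E[\Gamma f\,\Gamma\varphi^*]$. The orthogonality that defines $\varphi^*$ therefore gives
$$E[ch]=0\quad(c\in\mathcal C(P)),\qquad\frac d{du}\theta(P_u)\Big|_{u=0}=E[\varphi_Ph]=V_1(P).$$
So the path preserves every restriction true at $P$, and it lies in $\mathcal N_\epsilon(P)$ for small $u$. Its Fisher information at zero is $E(\Gamma\varphi^*)^2=V_1(P)$, whence $W(0)=V_1(P)$.

By Theorem 4.5.2 and the continuity of $W$, the suprema of $\nu_\kappa$ and $\nu_{\rm as}$ over $\mathcal N_\epsilon(P)$ are at least $(1+\kappa)V_1(P)$ and $V_1(P)$, respectively. These bounds are trivial if $V_1(P)=0$.

If $V_0(P)>0$, repeat the construction with $\varphi_P$ in place of $\varphi^*$. This gives a path in $\mathcal P$ with $W(0)=V_0(P)$, on which every honest procedure is valid. Theorem 4.5.1 at $u=0$ gives
$$\nu_\kappa(C,P)\ge\kappa V_0(P),\qquad\nu_{\rm as}(C,P)\ge V_0(P)/4.$$
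Since $P\in\mathcal N_\epsilon(P)$, the two sets of bounds together match Section D.2. $\square$
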